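# Bounded-Gain Output Synchronization of Incrementally Output-Feedback Passive Systems on Rooted Digraphs under Disturbances of Known Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical incrementally output-feedback passive systems whose inputs are corrupted by constants and sinusoids of known frequencies. Existing internal model designs for this class require an undirected graph. We give a node-based controller, in which neighbors exchange two auxiliary signals, for every fixed directed graph with a spanning tree. From any initial condition, the controller states remain bounded and the synchronization error is square integrable. The error tends to zero whenever the plant states are bounded. With constant gains, the controller is linear and time invariant, and it needs only the disturbance-free coupling condition and one sufficiently small parameter. With adaptive gains, it needs no knowledge of the graph or of the passivity index, and the gains converge. We also show that the earlier fixed-gain node-based designs can fail on directed graphs, and that the coupling threshold is sharp over the class of systems with vector outputs.

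## I. Introduction

Incremental passivity certifies synchronization of a nonlinear network from one number describing the systems, their passivity index $\gamma$, and one describing the graph [2], [3]. In the absence of disturbances, passivity and related Lyapunov arguments also apply to directed graphs [4], [5].

With persistent disturbances, the theory has relied on symmetry. Bai and Shafi [1] placed an internal model at each node of a connected undirected graph. They proved that bounded solutions synchronize if $\gamma+\mu_2>0$, where $\mu_2$ is the algebraic connectivity. Bürger and De Persis [6] placed the internal models on the edges. Kim and De Persis [7], whose work is the closest to ours, removed the coupling condition by adaptation, dispensed with the exchange of controller signals, and gave conditions for boundedness. Their graphs are undirected, as are those in the recent study [8] of square integrable link disturbances.

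Exact disturbance rejection on directed graphs is known for more structured plants, such as linear systems [9], double integrators [10], Euler–Lagrange systems [11] and minimum phase normal forms [12]. General bounded disturbances have been handled approximately for linear systems [13], and exactly for scalar systems by funnel couplings whose gains grow without bound [14]. To our knowledge, no design with bounded gains covers the whole class of systems in [1] on directed graphs.

In this paper, we give such a design for every fixed digraph with a spanning tree and for disturbances of known frequencies. As in [1], the dimension of each local controller is independent of the network. The result strengthens [1, Theorem 1] in three respects.

1. With constant gains and a sufficiently small internal model gain, the graph may be directed. The number $\mu_2$ is replaced by the disturbance-free threshold $\mu(L)$ of Wu [4], which equals $\mu_2$ for undirected graphs.
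2. With adaptive gains, no coupling condition or global information is needed, and the gains stay bounded.
3. Boundedness of the controller states and square integrability of the error are proved for all solutions. Only the plant states must be bounded for asymptotic synchronization.

The difficulty is that a lossless internal model has no phase margin, so a nonsymmetric Laplacian in series with it destroys passivity. Our controller is built so that a combination of its states, which no node computes, behaves as an internal model driven directly by the synchronization error. The construction draws on the dynamic consensus filters of [15], [16]. The adaptive law extends that of [7], and our gain-dependent Lyapunov weights are in the spirit of [17].

Section II reviews the disturbance-free problem and gives two examples. Section III contains the main result, and Section IV applies it to the examples. Section V establishes two limits on linear designs, and Section VI concludes.

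*Notation:* The vector of $N$ ones is $1_N$, and $\Pi=I-1_N1_N^T/N$. A symbol without its node index denotes the stacked vector. An $N\times N$ matrix acts on a stacked vector through its Kronecker product with an identity, while $A$, $B$ and $B^T$ act node by node. These two kinds of action commute. The letter $c$ denotes a positive constant, independent of time, which may change from line to line.

## II. Output synchronization on digraphs without input disturbances

Consider $N\ge2$ identical systems
$$
\mathcal H_i:\quad \dot x_i=f(x_i)+g(x_i)u_i,\qquad y_i=h(x_i),\tag{1}
$$
with $u_i,y_i\in\mathbb R^m$ and locally Lipschitz $f,g,h$. They are assumed to be incrementally output-feedback passive (IOFP): for some $\gamma\in\mathbb R$ and some $C^1$ function $S\ge0$, any two solutions satisfy
$$
\tfrac{d}{dt}S(x,x')\le-\gamma|y-y'|^2+(y-y')^T(u-u').\tag{2}
$$
The setting of [1] is $m=1$, with $S$ a function of $x-x'$.

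Node $i$ receives information from node $j$ when $p_{ij}>0$, and otherwise $p_{ij}=0$. The Laplacian is defined by $(Lz)_i=\sum_jp_{ij}(z_i-z_j)$. A *root* is a node whose information reaches all other nodes along directed paths. Throughout, the graph is fixed and *rooted*, that is, it has a spanning tree. Otherwise two groups of nodes would receive no information from outside, and synchronization could not be enforced by coupling.

We use the following standard facts [18]. Zero is an algebraically simple eigenvalue of $L$, and the other eigenvalues have positive real parts. The vector $\pi$ with $\pi^TL=0$ and $\pi^T1_N=1$ is positive on the roots and zero elsewhere. The roots form a strongly connected subgraph that receives nothing from the other nodes.

For a stacked vector $z$, write
$$
\bar z=\sum_i\pi_iz_i,\qquad \tilde z=Pz,\qquad P=I-1_N\pi^T .
$$
Then $PL=LP=L$. The group inverse $L^\#$ satisfies $L^\#L=P$ and $PL^\#=L^\#P=L^\#$. Since $\pi^TL=0$,
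$$
\sum_i\pi_iy_i^T(Ly)_i=\tfrac12\sum_{i,j}\pi_ip_{ij}|y_i-y_j|^2.\tag{3}
$$
Deleting the row and column of a root $o$ from $L$ leaves a nonsingular M-matrix. Such a matrix has a diagonal Lyapunov solution [19, Ch. 6], so there are $\beta_i>0$ with
$$
\sum_{i\ne o}\beta_i(y_i-y_o)^T(Ly)_i\ge|\tilde y|^2\quad\text{for all }y.\tag{4}
$$

Let $\mathcal M$ be the set of symmetric Laplacians, that is, matrices $M$ with
$$
y^TMz=\sum_{i<j}\theta_{ij}(y_i-y_j)^T(z_i-z_j),\qquad\theta_{ij}\ge0 .
$$
The weights $\theta_{ij}$ serve only in the analysis and need not follow the edges of the graph. Under $u=-Ly$, the derivative of $\sum_{i<j}\theta_{ij}S(x_i,x_j)$ is at most $-y^TM(L+\gamma I)y$. Following Wu [4], define
$$
\mu(L)=\sup\{s:\ \exists M\in\mathcal M\text{ with }y^TM(L-sI)y>0\ \ \forall y\in\mathbb R^N\setminus\mathbb R1_N\}.\tag{5}
$$
By Barbalat's lemma, bounded solutions of the undisturbed network synchronize if $\gamma+\mu(L)>0$.

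If $L$ is symmetric, then $\mu(L)=\mu_2$: the choice $M=\Pi$ gives one inequality, and an eigenvector for $\mu_2$ gives the other.

Moreover, $\mu(L)>0$ for every rooted graph. To see this, let $M_1$ have weights $\pi_i\pi_j$, and let $M_2$ have weight $\beta_i$ on each pair $\{i,o\}$. By (3) and (4),
$$
y^TM_1Ly\ge c^{-1}|(Ly)_o|^2,\qquad y^TM_2Ly\ge|\tilde y|^2-c|\tilde y||(Ly)_o| .
$$
Hence $y^T(\kappa M_1+M_2)Ly\ge\frac12|\tilde y|^2$ for large $\kappa$. The condition $\gamma+\mu(L)>0$ can therefore always be met by scaling up the $p_{ij}$.

*Example 1: Goodwin oscillators.* With the parameters used in [1], and omitting the node index, the oscillator is
$$
\dot x_1=-\tfrac12x_1+\frac1{1+\max\{x_3,0\}^{20}}+u,\quad \dot x_2=\tfrac12(x_1-x_2),\quad \dot x_3=\tfrac12(x_2-x_3),
$$
with $y=x_1$. We have extended the nonlinearity by a constant for $x_3<0$. Let $\delta=x-x'$. The increment of the nonlinearity equals $-\kappa\delta_3$ for some $\kappa\in[0,6]$. For $S=\frac12\delta_1^2+3\delta_2^2+6\delta_3^2$, expansion gives
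$$
\delta_1^2+\delta_1(u-u')-\dot S=\tfrac32\big(\delta_1-\delta_2+\tfrac\kappa3\delta_3\big)^2+\tfrac32\big(\delta_2+\tfrac{\kappa-6}3\delta_3\big)^2+\tfrac{\kappa(6-\kappa)}3\delta_3^2 .
$$
Thus (2) holds with $\gamma=-1$. On the directed triangle with unit weights, $M=\Pi$ gives $\mu(L)\ge3/2$, so the coupling condition holds. $\square$

*Example 2: An internal model on the directed triangle.* For disturbances of frequency $1$, the controller of [1], with both of its Laplacians equal to $L$, is
$$
u=-\Big(L+\frac{s}{s^2+1}L^2\Big)y .
$$
Take the stable systems $\dot y_i=-7.5y_i-6z_i+u_i$, $\dot z_i=y_i$. They satisfy (2) with $\gamma=7.5$ and $S=\frac12(y-y')^2+3(z-z')^2$. The triangle has the eigenvalue $\lambda=(3+\mathrm i\sqrt3)/2$, and $s=\mathrm i\sqrt3/2$ solves
$$
s+7.5+\frac6s+\lambda+\frac{\lambda^2s}{s^2+1}=0 .
$$
The closed loop therefore has a periodic solution that is not synchronized, even with no disturbance present. A different controller is needed. $\square$

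## III. Main result

Let $u_i=u_i^c+\phi_i$, where $u_i^c$ is the control and
$$
\phi_i=B^T\xi_i+d_i,\qquad\dot\xi_i=A\xi_i,\qquad d_i\in\mathcal L_2[0,\infty).\tag{6}
$$
The matrices $A=-A^T\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are known, while $\xi_i(0)$ and $d_i$ are not. For $m=1$, all observable pairs $(A,B^T)$ generate the same signals. Hence (6) contains the disturbances of [1], and $B$ can be chosen from $A$ alone. For $m>1$ one may use one such pair per channel.

Node $i$ stores $R_i,Q_i,W_i\in\mathbb R^n$ and transmits $r_i=B^TR_i$ and $q_i=B^TQ_i$. With
$$
\rho=Ly,\qquad e=r-Lq,\qquad a_i=\epsilon/k_i,
$$
the controller is
$$
\begin{aligned}
\dot R_i&=AR_i+B\,[\rho_i-(Lr)_i-a_ie_i],\\
\dot Q_i&=AQ_i+Be_i,\\
\dot W_i&=AW_i+B(Lq)_i,\\
u_i^c&=-k_i\rho_i-\epsilon B^TW_i .
\end{aligned}\tag{7}
$$
The only plant measurement it uses is the aggregated relative output $\rho_i$. The gains $k_i$ are either constant or updated by
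$$
\dot k_i=|\rho_i|^2+|a_ie_i|^2,\qquad k_i(0)>0.\tag{8}
$$

**Theorem 1.** *Let the systems (1) satisfy (2), with disturbances (6) and controller (7), on a fixed rooted digraph. Assume one of the following.*

*(a) $\gamma+\mu(L)>0$, $k_i\equiv1$ and $0<\epsilon\le\epsilon^*$, where $\epsilon^*>0$ is a constant that depends only on $L$ and $\gamma$.*

*(b) The gains obey (8), and $\gamma\in\mathbb R$ and $\epsilon>0$ are arbitrary.*

*Take any initial condition, and let $[0,T)$ be the maximal interval of existence. Then:*

1. *$R,Q,W$ and $k$ are bounded, and $\tilde y\in\mathcal L_2[0,T)$. In particular, the gains converge, and $u$ is the sum of a bounded and a square integrable signal.*
2. *If $x$ is bounded, then $T=\infty$ and*
$$
\lim_{t\to\infty}\Big|y_i(t)-\frac1N\sum_jy_j(t)\Big|=0\quad\text{for all }i.\tag{9}
$$
3. *The state $x$ is bounded if $d$ is bounded, $h$ is globally Lipschitz, $S(x,x')$ is bounded below by a class $\mathcal K_\infty$ function of $|x-x'|$, and bounded inputs to (1) produce bounded states.*

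Write $K=\mathrm{diag}\{k_i\}$, $D=\mathrm{diag}\{a_i\}$ and $\alpha=\sum_i\pi_ia_i$. Each $a_i$ is positive and nonincreasing, so $|\dot a|$ is integrable. We will use Gronwall's lemma in the following form.

**(G)** If $Z\ge0$ is locally absolutely continuous and $\dot Z\le-\Psi+b_1Z+b_2$, where $\Psi\ge0$ and $b_1,b_2\ge0$ are integrable, then $Z$ is bounded and $\Psi$ is integrable.

*Proof.* Steps 1 and 2 give dissipation inequalities valid in both cases. Step 3 treats (a), Steps 4 and 5 treat (b), and Step 6 concludes.

**Step 1: The hidden internal model.** Define
$$
F=L^\#\Big(I-\frac{a\pi^T}{\alpha}\Big),\qquad \zeta=W+\tilde Q+F(R+D\tilde Q)-\frac\xi\epsilon .
$$
Then $FL=P$ and $FD1_N=Fa=0$, so $FD\tilde e=FDe$. Also $\tilde e=\tilde r-Lq$. When $\zeta$ is differentiated along (6) and (7), the terms multiplying $B$ add up to
$$
Lq+\tilde e+F[L(y-r)-De+D\tilde e]=\tilde r+(\tilde y-\tilde r)=\tilde y .
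$$
Therefore
$$
\dot\zeta=A\zeta+B\tilde y+\Delta,\qquad u=-KLy-\epsilon B^T\zeta+\epsilon\eta+d,\tag{10}
$$
where
$$
\Delta=\dot FR+(\dot FD+F\dot D)\tilde Q,\qquad\eta=\tilde q+F(r+D\tilde q).
$$
No Laplacian appears at the input or the output of $\zeta$, and this is what restores passivity.

Set $S_{ij}=S(x_i,x_j)+\frac\epsilon2|\zeta_i-\zeta_j|^2$. Since $A$ is skew symmetric and $\tilde y_i-\tilde y_j=y_i-y_j$, the cross terms $\epsilon(y_i-y_j)^TB^T(\zeta_i-\zeta_j)$ cancel when we bound $\dot S_{ij}$ by (2) and (10).

Take locally absolutely continuous weights $\theta_{ij}(t)\ge0$ with Laplacian $M(t)$, and put $V=\sum_{i<j}\theta_{ij}S_{ij}$. Summing over pairs gives
$$
\dot V\le-y^TM(KL+\gamma I)y+\tilde y^TM(\epsilon\eta+d)+\sum_{i<j}\dot\theta_{ij}S_{ij}+\sqrt{2\epsilon\|M\|V}\,|\Delta| .\tag{11}
$$
The last term bounds $\epsilon\zeta^TM\Delta$, by the Cauchy–Schwarz inequality and $\epsilon\zeta^TM\zeta\le2V$.

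Let $X=(\tilde R,\tilde Q)$ and $\chi=(\tilde r,\tilde q)$. Note that $\bar e=\bar r$ and $|\tilde e|\le c|\chi|$. If $|a|/\alpha$ is bounded, then $\|F\|\le c$ and $\|\dot F\|\le c|\dot a|/\alpha$. Since $\alpha\le\alpha(0)$, it then follows that
$$
|\eta|\le c(|\chi|+|\bar r|),\qquad|\Delta|\le c\frac{|\dot a|}\alpha(|X|+|\bar R|).\tag{12}
$$

**Step 2: The filter.** The matrix $L_1=L+1_N\pi^T$ agrees with $L$ on the range of $P$, and its eigenvalues have positive real parts. Applying $P$ to (7) gives
$$
\dot X=AX+B\left(\Lambda\chi+\begin{bmatrix}\rho-PDe\\0\end{bmatrix}\right),\qquad\Lambda=\begin{bmatrix}-L_1&0\\I&-L_1\end{bmatrix}.
$$
As $\Lambda$ is Hurwitz, there is $H=H^T>0$ with $H\Lambda+\Lambda^TH=-3I$. Let $U=X^T(H\otimes I_n)X$. The terms containing $A$ vanish from $\dot U$, and $B^TX=\chi$. Hence
$$
\dot U\le-3|\chi|^2+2\|H\||\chi||\rho-PDe| .
$$
The mean of $R$ obeys
$$
\dot{\bar R}=A\bar R-B\Big(\alpha\bar r+\sum_i\pi_ia_i\tilde e_i\Big),
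$$
and the last sum has norm at most $\alpha|\tilde e|$. Young's inequality now gives a constant $c_1>0$, depending only on $L$, such that
$$
\dot U\le-2|\chi|^2+c_1|\tilde y|^2+c_1|PDe|^2,\tag{13}
$$
$$
\tfrac d{dt}|\bar R|^2\le-\alpha|\bar r|^2+c_1\alpha|\chi|^2.\tag{14}
$$
For the adaptive case, put $\delta=1/(c_1\alpha(0))$ and
$$
E=U+\delta|\bar R|^2,\qquad\Psi=|\tilde y|^2+|\chi|^2+\delta\alpha|\bar r|^2 .
$$
Then $|X|^2+|\bar R|^2\le cE$, and (13), (14) yield
$$
\dot E\le-\Psi+(c_1+1)|\tilde y|^2+c|De|^2.\tag{15}
$$

**Step 3: Constant gains.** Assume (a), and let $\epsilon\le1$. In this step all constants depend only on $L$ and $\gamma$. By (5) and scaling, there is a constant $M\in\mathcal M$ with
$$
y^TM(L+\gamma I)y\ge(c_1+2)|\tilde y|^2 .
$$
This extends to $m>1$ channel by channel. The graph of $M$ is connected, because $My=0$ forces $\tilde y=0$.

Now $D=\epsilon I$, $F=L^\#$ and $\Delta=0$. Thus $|\eta|\le c|\chi|$ and $|PDe|=\epsilon|\tilde e|\le c\epsilon|\chi|$. Adding (11) and (13) and using Young's inequality, we obtain, for some $c_2>0$,
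$$
\dot V+\dot U\le-|\tilde y|^2-(2-c_2\epsilon^2)|\chi|^2+c_2|d|^2.\tag{16}
$$
Take $\epsilon^*=\min\{1,c_2^{-1/2}\}$. Then $V$ and $X$ are bounded, and $\tilde y,\chi\in\mathcal L_2$. By (14), $\bar R$ is bounded.

**Step 4: Under (8), some root has a bounded gain.** From here on, constants may depend on the solution. Suppose that $k_i\to\infty$ as $t\to T$ for every root.

The roots form a closed loop of the same form by themselves, so Steps 1 and 2 apply to them on $[0,T)$. In this step all symbols refer to that subnetwork. (For a single root, $\tilde y$, $X$ and $V$ vanish, and the argument is unchanged.) All $\pi_i$ are now positive, so
$$
|a|\le c\alpha,\qquad|\dot a|\le c|\dot\alpha|,\qquad\alpha\to0,
$$
and (12) holds.

Put $b_i=\pi_ia_i$ and $\theta_{ij}=\kappa b_ib_j/\alpha$, with a constant $\kappa>0$. Then
$$
M=\kappa\big(\mathrm{diag}\{b_i\}-bb^T/\alpha\big),\qquad\|M\|\le\kappa\alpha,\qquad\dot\theta_{ij}\le\frac{|\dot\alpha|}\alpha\theta_{ij}.
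$$
Since $b^TK=\epsilon\pi^T$, the product $MKL=\kappa\epsilon\,\mathrm{diag}\{\pi_i\}L$ does not depend on the gains. By (3) and strong connectivity, we can fix $\kappa$ so that $y^TMKLy\ge(c_1+2)|\tilde y|^2$.

For $Z=V+E$, inequalities (11), (12) and (15) give
$$
\begin{aligned}
\dot Z\le{}&-\Psi-|\tilde y|^2+c\alpha|\tilde y|\big(|\tilde y|+|\chi|+|\bar r|+|d|\big)\\
&+c\alpha^2(|\chi|^2+|\bar r|^2)+\Big(\frac{|\dot\alpha|}\alpha+c\frac{|\dot\alpha|}{\sqrt\alpha}\Big)Z .
\end{aligned}
$$
Young's inequality and the bound $\alpha^2(|\tilde y|^2+|\chi|^2+|\bar r|^2)\le c\alpha\Psi$ reduce this to
$$
\dot Z\le-(1-c\alpha)\Psi+\Big(\frac{|\dot\alpha|}\alpha+c\frac{|\dot\alpha|}{\sqrt\alpha}\Big)Z+c|d|^2 .
$$
On some interval $[t_0,T)$ we have $1-c\alpha\ge\frac12$. Since $\dot\alpha\le0$, on that interval
$$
\tfrac d{dt}(\alpha Z)\le-\tfrac12\alpha\Psi+c\frac{|\dot\alpha|}{\sqrt\alpha}\,(\alpha Z)+c|d|^2 .
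$$
The integral of $|\dot\alpha|/\sqrt\alpha$ is at most $2\sqrt{\alpha(0)}$, so (G) shows that $\alpha\Psi$ is integrable. But
$$
\tfrac d{dt}\log k_i=\frac{a_i}\epsilon\big(|\rho_i|^2+a_i^2|e_i|^2\big)\le c\alpha\Psi .
$$
Hence the gains of the roots are bounded, a contradiction.

**Step 5: Under (8), all gains are bounded.** Return to the whole network, and let $o$ be a root with bounded gain. Then $\rho_o\in\mathcal L_2$ by (8), and $\alpha\ge\pi_oa_o$ is bounded away from zero. Thus (12) holds, and $|\bar r|^2+|e|^2\le c\Psi$.

Let $\ell\ge1$ be a level to be chosen. The constants $c$ below do not depend on $\ell$. Define
$$
\hat k_i=\max\{k_i,\ell\},\qquad\nu=|d|^2+|\rho_o|^2+\sum_{i:\,k_i<\ell}\dot k_i .
$$
The function $\nu$ is integrable, since each node contributes at most $\ell$ to the integral of the sum.

Give each pair $\{i,o\}$ the weight $(c_1+2)\beta_i/\hat k_i$, with $\beta_i$ from (4), and give all other pairs weight zero. These weights are nonincreasing, and $\|M\|\le c/\ell$. For each $i$, either $k_i=\hat k_i$ or $|\rho_i|^2\le\nu$. Since also $k_i/\hat k_i\le1$ and $k_o/\hat k_i\le c$, inequality (4) gives
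$$
\begin{aligned}
y^TMKLy&=(c_1+2)\sum_{i\ne o}\beta_i(y_i-y_o)^T\Big(\frac{k_i}{\hat k_i}\rho_i-\frac{k_o}{\hat k_i}\rho_o\Big)\\
&\ge(c_1+2)|\tilde y|^2-c|\tilde y|\sqrt\nu .
\end{aligned}
$$
Splitting the nodes in the same way gives $|De|^2\le\nu+(\epsilon/\ell)^2|e|^2$. For $Z=V+E$, inequalities (11), (12) and (15) therefore yield
$$
\begin{aligned}
\dot Z&\le-\Psi-|\tilde y|^2+c|\tilde y|\sqrt\nu+\frac c\ell\Psi+c\nu+c|\dot a|Z\\
&\le-\Big(1-\frac c\ell\Big)\Psi+c|\dot a|Z+c\nu .
\end{aligned}
$$
Choose $\ell$ so that $c/\ell\le\frac12$. By (G), $V$, $X$ and $\bar R$ are bounded and $\Psi$ is integrable. In particular $\tilde y\in\mathcal L_2$. Since $\dot k_i\le c\Psi$, every gain is bounded.

**Step 6: Conclusion.** In both cases we now know that $k$, $F$, $R$, $\tilde Q$ and $V$ are bounded, that $\alpha$ is bounded away from zero, and that $\tilde y\in\mathcal L_2$. The weights in $V$ are bounded away from zero on the edges of a connected graph. Along those edges $S(x_i,x_j)$ and $\zeta_i-\zeta_j$ are bounded, so $\tilde\zeta$ is bounded.

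The definition of $\zeta$ then shows that $\tilde W$ is bounded. The mean $\bar W$ is bounded because $\dot{\bar W}=A\bar W$.

To bound $\bar Q$, let $J=\sum_i\pi_i(R_i+a_iQ_i)$. By (7),
$$
\dot J=AJ+\sum_i\pi_i\dot a_iQ_i .
$$
Since $J-\alpha\bar Q$ is bounded, $|Q|\le c(1+|J|)$. Thus $\frac d{dt}|J|^2\le c|\dot a|(1+|J|^2)$, and (G) bounds $J$ and hence $Q$. This proves statement 1.

If $x$ is bounded, the whole state stays in a compact subset of the region where all $k_i>0$, so $T=\infty$. Moreover, $\dot x$ is the sum of a bounded and a square integrable function. Hence $x$ and $|\tilde y|^2$ are uniformly continuous. Barbalat's lemma gives $\tilde y\to0$, which is equivalent to (9). This proves statement 2.

For statement 3 we argue as in [7, Proposition 3]. The bounds on $S(x_i,x_j)$ along a connected graph bound all differences $x_i-x_j$. Since $h$ is globally Lipschitz, $\rho$ is bounded. Then $u$ is bounded, and so is $x$. $\blacksquare$

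The bound $\epsilon^*$ does not depend on the number or the values of the disturbance frequencies. Inequality (16) also bounds the $\mathcal L_2$ gain from $d$ to $\tilde y$ by $\sqrt{c_2}$, uniformly over all systems satisfying (2).

These properties have a cost. Each node holds three copies of the exosystem and transmits two auxiliary signals, compared with one of each in [1]. All nodes use the same $A$, $B$ and $\epsilon$, so the node-dependent nonlinear exosystems that [7] allows on undirected graphs are not covered.

## IV. Motivating examples revisited

In both examples of Section II, each system is an exponentially stable linear system driven by $u_i$ and, in Example 1, by a bounded nonlinearity. By statement 1, $u_i$ is the sum of a bounded and a square integrable signal, so $x$ is bounded.

Theorem 1 therefore gives (9) for every initial condition and every disturbance (6). With the adaptive gains (8), this holds for any number of systems on any rooted digraph. On the directed triangle, the constant gains $k_i=1$ and a small $\epsilon$ suffice. In particular, the unsynchronized oscillation of Example 2 cannot occur.

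As in [1], a disturbance common to all nodes cannot be detected from relative outputs. With constant gains, (7) gives
$$
\sum_i\pi_iu_i=\sum_i\pi_i\phi_i-\epsilon B^Te^{At}\bar W(0).
$$
If $W(0)=0$, the controller leaves the weighted mean of the disturbances unchanged.

Suppose finally that there is a single root $o$, with $\phi_o=0$ and $W_o(0)=0$. Then $u_o\equiv0$ for either choice of gains. All the Goodwin oscillators then follow the output of the free oscillator at the root, whatever their own disturbances in (6).

## V. Limits of linear time-invariant designs

Example 2 is an instance of a general obstruction. Form (ii) below is the controller of [1] with proportional Laplacians. Form (i) includes the fixed-gain node controller of [7] with a common linear exosystem. Its failure shows that identical linear controllers driven by $\rho_i$ alone cannot replace (7).

**Proposition 1.** *Let $m=1$, let $L$ have a nonreal eigenvalue, and let (6) generate sinusoids of a frequency $\omega>0$. Consider either*

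*(i) $u^c=-C(s)Ly$, where $C$ is a minimally realized proper real rational scalar function, or*

*(ii) $u^c=-\big(kL+k'B^T(sI-A)^{-1}B\,L^2\big)y$, where $k,k'>0$.*

*For every $\gamma$, there are a linear system satisfying (2) and a disturbance (6) for which some closed-loop solution violates (9). Unless $C$ has a multiple pole at $\mathrm i\omega$, this solution can be taken periodic.*

*Proof.* Let $Lv=\lambda v$ with $\lambda$ nonreal and $v\ne0$, so the entries of $v$ are not all equal. Along $v$, the transfer matrix from $-y$ to $u^c$ acts as a scalar function $C_\lambda(s)$.

If $C$ has no pole at $\mathrm i\omega$ in (i), take $\dot y_i=-\gamma y_i+u_i$. Then $y=\mathrm{Re}(e^{\mathrm i\omega t}v)$ is a solution for $\phi=\mathrm{Re}\big((\mathrm i\omega+\gamma+C_\lambda(\mathrm i\omega))e^{\mathrm i\omega t}v\big)$.

In all other cases, $C_\lambda(s)\sim c_\lambda(s-\mathrm i\omega)^{-l}$ near $\mathrm i\omega$, with $c_\lambda\neq0$ and $l\ge1$. Since $\mathrm{Re}\,\lambda>0$, neither $\lambda^2$ nor $\lambda/\lambda^*$ is real. In (ii), $l=1$ and $c_\lambda$ is a positive multiple of $\lambda^2$. In (i), $c_\lambda/c_{\lambda^*}=\lambda/\lambda^*$. Replacing $\lambda$ by its conjugate $\lambda^*$ if necessary, we may assume that $c_\lambda$ is not real.

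There is then a ray from $\mathrm i\omega$ in the closed right half plane along which $\mathrm{Re}\,C_\lambda(s)/|C_\lambda(s)|$ has a negative limit as $s\to\mathrm i\omega$. For $l=1$, one of the two directions of the imaginary axis works. For $l\ge2$, the argument of $(s-\mathrm i\omega)^{-l}$ takes every value on that half plane.

For $s$ on this ray near $\mathrm i\omega$, the numbers $\mathrm{Im}\,s$ and $\mathrm{Im}(1/s)$ have opposite signs and are bounded away from zero. We can thus choose $h_1,h_2>0$, both $O(|C_\lambda(s)|)$, so that
$$
\gamma'=-C_\lambda(s)-h_1s-h_2/s
$$
is real. As $s\to\mathrm i\omega$, we have $\mathrm{Re}\,s\to0$ and hence $\gamma'\to+\infty$. Fix an $s$ that is not an eigenvalue of the controller and for which $\gamma'\ge\gamma$.

The system $h_1\dot y_i=-\gamma'y_i-h_2z_i+u_i$, $\dot z_i=y_i$ satisfies (2) with $S=\frac12h_1(y-y')^2+\frac12h_2(z-z')^2$. With $\phi=0$, the closed loop has a solution with $y=\mathrm{Re}(e^{st}v)$. It violates (9), and it is periodic when $l=1$. $\blacksquare$

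The next result shows that, for vector outputs, linear dynamics added to the coupling $-Ly$ cannot lower the threshold in Theorem 1(a).

**Proposition 2.** *Let $\gamma+\mu(L)<0$ and $m=2N$. Apply $u^c=-(L+G(s))y$ to each output channel, where $G$ is a strictly proper real rational $N\times N$ matrix with $G(s)1_N=0$. Then there is a system $\dot x=f(x)+u$, $y=x$, with $f$ globally Lipschitz, that satisfies (2) with $S=\frac12|x-x'|^2$ and whose undisturbed closed loop has a periodic solution violating (9).*

*Proof.* Put $\sigma=-\gamma>\mu(L)>0$, and choose $\sigma'\in(\mu(L),\sigma)$. The quadratic forms $y^TM(L-\sigma'I)y$ on $1_N^\perp$, with $M\in\mathcal M$, form a convex cone. By (5), this cone contains no positive definite form.

Separation gives a nonzero positive semidefinite $Y$ on $1_N^\perp$ such that $\mathrm{tr}\big(YM(L-\sigma'I)\big)\le0$ for all $M\in\mathcal M$. Write $Y=vv^T$, where $v\in\mathbb R^{N\times(N-1)}$ has columns in $1_N^\perp$. Its rows $v_i$ are not all equal. Abbreviate $v_i-v_j$ by $v_{ij}$. Taking $M$ with a single edge gives
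$$
\langle v_{ij},(Lv)_{ij}\rangle\le\sigma'|v_{ij}|^2 .
$$
Let $\Gamma=\sigma I-L-G(\mathrm i\Omega)$. Fix $\Omega$ so large that $\mathrm i\Omega$ is not an eigenvalue of the controller and $\mathrm{Re}\langle v_{ij},(\Gamma v)_{ij}\rangle>0$ whenever $v_{ij}\ne0$.

To deal with coinciding rows, consider $v(\tau)=e^{\tau\Gamma}v$. Each $|v_{ij}(\tau)|^2$ is a nonnegative analytic function with derivative $2\,\mathrm{Re}\langle v_{ij}(\tau),(\Gamma v(\tau))_{ij}\rangle$. At $\tau=0$ it either vanishes or has positive derivative. Hence it is identically zero or has positive derivative for all small $\tau>0$. In the first case, $(\Gamma v(\tau))_{ij}$ also vanishes.

Replace $v$ by $v(\tau)$ for a small $\tau>0$, and put $z=\Gamma v$. The rows of $v$ are still not all equal, and for some $c_0>0$,
$$
\mathrm{Re}\langle v_{ij},z_{ij}\rangle\ge c_0(|v_{ij}|^2+|z_{ij}|^2)\quad\text{for all }i,j.
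$$

Append an entry $\varrho>0$ to every $v_i$ and an entry $\sigma\varrho$ to every $z_i$. Since $\Gamma1_N=\sigma1_N$, we still have $z=\Gamma v$. For complex $w$ with $|w|=1$,
$$
\begin{aligned}
\mathrm{Re}\langle v_i-wv_j,z_i-wz_j\rangle\ge{}&c_0(|v_{ij}|^2+|z_{ij}|^2)-c|1-w|(|v_{ij}|+|z_{ij}|)\\
&+(\sigma\varrho^2-c)|1-w|^2,
\end{aligned}
$$
where $c$ is independent of $\varrho$. Fix $\varrho$ so large that the right side is at least $\frac{c_0}2(|z_{ij}|^2+|1-w|^2)$. It is then at least $b|z_i-wz_j|^2$ for some $b>0$ independent of $i,j,w$.

It follows that $wv_i\mapsto w(2bz_i-v_i)$, for $|w|=1$ and $1\le i\le N$, is a well-defined nonexpansive map on a subset of $\mathbb C^N=\mathbb R^{2N}$. By Kirszbraun's theorem [20], a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension $\mathcal N$ to the whole space. As in Minty [21], put $\psi=(\mathrm{id}+\mathcal N)/(2b)$. This map is Lipschitz and monotone, and $\psi(wv_i)=wz_i$.

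The system
$$
\dot x=(\mathrm i\Omega+\sigma)x-\psi(x)+u,\qquad y=x,
$$
satisfies (2) because $\psi$ is monotone. For $x_i=e^{\mathrm i\Omega t}v_i$, the periodic response of the controller is $u_i=e^{\mathrm i\Omega t}(z_i-\sigma v_i)$. Substitution shows that these signals solve the closed loop. The distances $|y_i-y_j|=|v_{ij}|$ are constant and not all zero. $\blacksquare$

Proposition 2 makes no claim about scalar outputs or about the boundary case $\gamma+\mu(L)=0$.

## VI. Conclusions

Symmetry of the graph is not needed to synchronize identical IOFP systems under input disturbances of known frequencies. On any fixed rooted digraph, the controller (7) keeps its own states bounded, makes the synchronization error square integrable, and drives this error to zero when the plant states are bounded. It does so with constant gains under the disturbance-free coupling condition and a small $\epsilon$, or with convergent adaptive gains and no global information. Switching graphs, unknown frequencies and the exact threshold for scalar outputs are not treated here.
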